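\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Switching speed, reversibility, and the mean optimal cost\\ in discounted production planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the \emph{speed} of the Markov chain affects the optimal cost of a discounted linear quadratic production planning problem with regime switching, when the initial regime has the stationary law. Let the chain be reversible and the volatility be the same in all regimes. First, if only the inventory cost switches, the mean optimal cost is \emph{nondecreasing} in the speed, for any number of products. Second, if only the demand and the production cost switch and there is one product, it is \emph{nonincreasing}. Both statements hold for every discount factor and initial inventory, and they \emph{characterize} reversibility: for each non-reversible chain the second fails for suitable data, and so does the first with three or more products. When the inventory target and the demand both switch, the cost curve can approximate, up to an additive constant, any continuous function with a finite limit at infinity. Finally, the first statement is extended to nonnegative convex inventory costs with Lipschitz gradients, for a class of reversible chains that includes all two-state chains.
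\end{abstract}

\section{Introduction}

A production planner has to keep both the inventory and the production rate close to their targets while the market changes. The problem was treated by Thompson and Sethi \cite{TS} in a deterministic setting and by Bensoussan et al.\ \cite{BSVD} under Brownian noise. Markov-modulated demand was considered by Fleming et al.\ \cite{FSS} and Cadenillas et al.\ \cite{CLP}. Recently, Ding et al.\ \cite{DLLZ} solved a discounted linear quadratic (LQ for short) version in which all six coefficients depend on the regime. In a numerical experiment with two regimes, they accelerated the chain and saw one value function rise and the other fall. This suggests the question of the present paper: \emph{on average over the regimes, does a faster market cost the planner more or less?}

The available results do not answer it. Averaging theory (see Sethi and Zhang \cite{SZ}) describes the limit of infinite speed. Covei \cite{Covei} obtained this limit for a closely related model, together with the monotonicity of the Riccati coefficients in a \emph{single} transition rate of a two-state chain. Changing a single rate also changes the proportion of time spent in each regime, whereas changing the speed does not. General comparisons for Markov decision processes (see M\"uller \cite{Muller}) require stochastically ordered transition laws.

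The question has two relatives in other fields. In queueing theory, Ross \cite{Ross} conjectured that faster modulation of the arrivals lowers congestion. Chang et al.\ \cite{CCP} proved this for a special class of generators, and B\"auerle and Rolski \cite{BR} for chains that are stochastically monotone together with their time reversals; see Leskel\"a \cite{Leskela} for a survey. Shmalo \cite{Shmalo} gave finite-state counterexamples, and proved the ordering to second order in light traffic for reversible chains. These models have no control. In spectral theory, Liu et al.\ \cite{LLPZ} showed that the principal eigenvalue for a time-periodic potential is monotone in the frequency, and Mazari-Fouquer \cite{Mazari} extended this to a class of effective Hamiltonians. These are long-run quantities in a deterministic environment. We show that the model of \cite{DLLZ} contains effects of both kinds, that they have opposite signs, and that under discounting the relevant property of the chain is \emph{reversibility}. No ordering of the regimes is needed.

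Let the generator be $\lambda Q$, and let $V^\lambda(x)$ be the optimal cost averaged over the stationary law of the initial regime. Our contributions are as follows.

(i) Let $Q$ be reversible and the volatility be constant. If only the inventory cost switches, then $V^\lambda(x)$ increases with $\lambda$ for any number of products. If only the demand and the production cost switch, then it decreases for one product. The monotonicity is strict except in trivial cases. For every non-reversible $Q$, the second statement fails for suitable data, and so does the first for three or more products (Theorems \ref{thm:inv} and \ref{thm:prod}). The second statement can also fail for two products and two regimes (Example \ref{ex:two}). The main tool is a reduction of monotonicity on $[0,\infty)$ to the sign of the slope at $\lambda=0$ (Theorem \ref{thm:red}).

(ii) For one product and reversible $Q$, we determine exactly which sets of switching coefficients guarantee monotonicity (Corollary \ref{cor:class}). If the inventory target and the demand both switch, then every continuous curve with a finite limit can be approximated up to a constant, by a suitable choice of the chain and these two coefficients (Theorem \ref{thm:mixed}).

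(iii) Suppose that only the inventory cost switches, and that it is nonnegative and convex with a Lipschitz gradient. We prove $V^\lambda\ge V^0$ for every reversible chain, and monotonicity in $\lambda$ under an additional coupling condition (Theorem \ref{thm:convex}).

Section \ref{sec:pf} sets up the problem, and Section \ref{sec:red} gives the reduction to the initial slope. Section \ref{sec:main} proves the two characterizations of reversibility. Section \ref{sec:ext} treats mixed switching and convex costs. Section \ref{sec:end} lists what remains open.

\section{Problem formulation}\label{sec:pf}

Let $Q=(q_{ij})$ be an irreducible generator on $\M=\{1,\dots,m\}$, $m\ge2$, with stationary law $\pi$. Put $\nu_{ij}=\pi_iq_{ij}$ for $i\ne j$ and $\nu_{ii}=0$. Then
\begin{equation}\label{stat}
\sum_{i,j}\nu_{ij}(a_j-a_i)=0,\qquad a\in\R^m,
\end{equation}
and $Q$ is \emph{reversible} if $\nu_{ij}=\nu_{ji}$ for all $i,j$. Equivalently, $Q$ is symmetric for $\langle a,a'\rangle_\pi=\sum_i\pi_ia_ia'_i$. For a family $w=(w_i)_{i\in\M}$ of vectors, matrices or functions, we write $(Qw)_i=\sum_jq_{ij}w_j$. We also write $|y|_A^2=\langle Ay,y\rangle$.

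For a \emph{speed} $\lambda\ge0$, let $\alpha$ be a Markov chain with generator $\lambda Q$, and let $W$ be an independent $n$-dimensional Brownian motion. The inventory of $n$ products follows
\[
dX_t=(u_t-\theta_{\alpha_t})dt+\sigma_{\alpha_t}dW_t,\qquad X_0=x\in\R^n,\quad\alpha_0=i,
\]
where $u$ is the production rate and $\theta_i$ is the demand rate. Given a discount factor $r>0$, the value function is
\[
v_i^\lambda(x)=\inf_{u}\frac12\E\int_0^\infty e^{-rt}\Big[|X_t-c_{\alpha_t}|^2_{N_{\alpha_t}}+|u_t-h_{\alpha_t}|^2_{R_{\alpha_t}}\Big]dt.
\]
Here $\theta_i,c_i,h_i\in\R^n$, the matrices $N_i,R_i$ are symmetric positive definite, and $\sigma_i$ is invertible. The infimum is over the \emph{admissible} controls, that is, the progressively measurable $u$ with $\E\int_0^\infty e^{-rt}|u_t|^2dt<\infty$. Since $|\int_0^tu_sds|^2\le\frac2re^{rt/2}\int_0^te^{-rs/2}|u_s|^2ds$, every admissible control satisfies
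\begin{equation}\label{decay}
\E\int_0^\infty e^{-rt}|X_t|^2dt<\infty,\qquad\lim_{T\to\infty}e^{-rT}\E|X_T|^2=0.
\end{equation}
For $n=1$ this is the model of \cite[Section 5]{DLLZ}. Positivity of $c,h,\theta$ plays no role, since a common constant can be added to $c$ and $x$, or to $h$ and $\theta$.

The object of study is the \emph{mean optimal cost}
\[
V^\lambda(x)=\sum_{i\in\M}\pi_iv_i^\lambda(x).
\]
With the initial law $\pi$, the regime has the same distribution at all times and all speeds, so $\lambda$ changes only its persistence. We distinguish two kinds of switching.

\medskip
(H1) \emph{Inventory-side switching}: $R,h,\theta,\sigma$ do not depend on the regime.

(H2) \emph{Production-side switching}: $N,c,\sigma$ do not depend on the regime.
\medskip

Let $\cP$ be the open convex cone of quadratic polynomials on $\R^n$ with positive definite Hessian. We encode the coefficients by
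\[
f_i(y)=\tfrac12|y-c_i|^2_{N_i},\qquad H_i(p)=\tfrac12|p|^2_{R_i^{-1}}-\langle h_i-\theta_i,p\rangle.
\]
In terms of the net production rate $b=u-\theta_i$, the running cost is
\begin{equation}\label{lag}
f_i(y)+\ell_i(b),\qquad\ell_i(b)=\sup_{p\in\R^n}\{-\langle b,p\rangle-H_i(p)\}.
\end{equation}
Every element of $\cP$ has the form of $f_i$, and also of $H_i$, up to an additive constant. Adding constants $e\in\R^m$ to $f$, or subtracting them from $H$, adds $(r-\lambda Q)^{-1}e$ to $v^\lambda$. It therefore adds $\sum_i\pi_ie_i/r$ to $V^\lambda$, whatever the speed. So we may and do allow arbitrary $f,H\in\cP^m$.

The Hamilton--Jacobi--Bellman (HJB for short) system is
\begin{equation}\label{HJB}
rw_i+H_i(\nabla w_i)-\tfrac12\tr(\sigma_i\sigma_i^\top\nabla^2w_i)-f_i=\lambda(Qw)_i,\qquad i\in\M.
\end{equation}
The following lemma is standard; see \cite{DLLZ} for $n=1$ and \cite{CFT} for the general theory.

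\begin{lemma}\label{lem:LQ}
Let $f,H\in\cP^m$ and $\lambda\ge0$. Then $v^\lambda$ is the unique solution of \eqref{HJB} in $\cP^m$, and the feedback $b=-\nabla H_i(\nabla v_i^\lambda)$ is admissible and optimal. Write $v_i^\lambda(y)=\frac12|y|_{\varphi_i}^2+\langle\psi_i,y\rangle+\chi_i$. Then $\varphi$ is the unique positive definite solution of
\begin{equation}\label{ARE}
\varphi_iR_i^{-1}\varphi_i+r\varphi_i-\lambda(Q\varphi)_i=N_i,
\end{equation}
it satisfies $\|\varphi_i\|<\max_j\|N_j\|/r$, and $\psi,\chi$ are determined by
\begin{align}
(r+\varphi_iR_i^{-1})\psi_i-\lambda(Q\psi)_i&=\varphi_i(h_i-\theta_i)-N_ic_i,\label{psi}\\
r\chi_i-\lambda(Q\chi)_i&=f_i(0)-H_i(\psi_i)+\tfrac12\tr(\sigma_i\sigma_i^\top\varphi_i).\label{chi}
\end{align}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Reduction to the initial slope}\label{sec:red}

At $\lambda=0$ the regime is frozen, and \eqref{HJB} splits into $m$ separate equations. This makes the slope of $V^\lambda$ at zero computable.

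\begin{lemma}\label{lem:slope}
The coefficients of $v^\lambda$ have right derivatives at $\lambda=0$. Let $w=v^0$, and let $Y^i$ be the optimal inventory started from $x$ in the frozen regime $i$. Then
\begin{equation}\label{slope}
D(x):=\frac{d}{d\lambda}V^\lambda(x)\Big|_{\lambda=0}=\sum_{i,j}\nu_{ij}\,\E\int_0^\infty e^{-rt}(w_j-w_i)(Y_t^i)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Regard \eqref{HJB} as an equation for $m$-tuples of polynomials of degree at most two. Its linearization at $(w,\lambda=0)$ is $(z_i)\mapsto((r-\mathcal A_i)z_i)$, where $\mathcal A_i$ is the generator of $Y^i$. By It\^o's formula and \eqref{decay},
\[
z(x)=\E\int_0^\infty e^{-rt}(r-\mathcal A_i)z(Y^i_t)\,dt
\]
for every such polynomial $z$ and every $x$. So the linearization is injective, hence invertible. The implicit function theorem and the uniqueness in Lemma \ref{lem:LQ} show that the derivative $z$ of $v^\lambda$ exists and solves $(r-\mathcal A_i)z_i=(Qw)_i$. This gives \eqref{slope}.
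\end{proof}

In the rest of this section we treat two cases together:
\[
\text{(H1) holds},\quad g=f,\quad\kappa=1;\qquad\qquad\text{(H2) holds with }n=1,\quad g=H,\quad\kappa=-1.
\]
The regime-independent data are fixed. We write $v^\lambda[g]$, $V^\lambda[g]$ and $D[g]$ to show the dependence on the switching family $g\in\cP^m$. A family is called \emph{flat} if its members differ only by additive constants.

\begin{lemma}\label{lem:realize}
Let $w\in\cP^m$. Under {\rm(H2)}, assume also that $w_i''<N/r$ for all $i$. Then $w=v^0[\widetilde g]$ for a unique $\widetilde g\in\cP^m$. Under {\rm(H2)}, the corresponding process $Y^i$ has drift $(rw_i'-f')/w_i''$.
\end{lemma}

\begin{proof}
Let $\varphi_i=\nabla^2w_i$. Under (H1), equation \eqref{HJB} with $\lambda=0$ defines $\widetilde f_i$, whose Hessian is $\varphi_iR^{-1}\varphi_i+r\varphi_i>0$. Under (H2), it reads
\[
\widetilde H_i(w_i'(y))=f(y)-rw_i(y)+\tfrac12\sigma^2\varphi_i.
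\]
As $w_i'$ is an affine bijection, this defines a quadratic polynomial with $\widetilde H_i''=(N-r\varphi_i)/\varphi_i^2>0$. Differentiating in $y$ gives the drift $-\widetilde H_i'(w_i')$. In both cases Lemma \ref{lem:LQ} identifies $w$ as the value function.
\end{proof}

By the bound on $\varphi$ in Lemma \ref{lem:LQ}, Lemma \ref{lem:realize} applies to $w=v^\mu[g]$ for every speed $\mu>0$. We can therefore define $T_\mu:\cP^m\to\cP^m$ by
\[
v^0[T_\mu g]=v^\mu[g].
\]

\begin{lemma}\label{lem:concave}
For fixed $\lambda$ and $x$, the map $g\mapsto\kappa V^\lambda[g](x)$ is concave on $\cP^m$. Moreover, $v^\lambda[g]$ is flat if and only if $g$ is flat. In particular, $T_\mu$ maps non-flat families to non-flat families.
\end{lemma}

\begin{proof}
For a fixed control the cost is affine in $f$, so its infimum is concave in $f$. By \eqref{lag}, $\ell_i(b)$ is jointly convex in $(b,H_i)$. Since $X$ is affine in $b$ and $f$ is convex, the cost is jointly convex in $(b,H)$. Its infimum over $b$ is thus convex in $H$.

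If $g$ is flat, then up to constants the data do not depend on the regime, so $v^\lambda[g]$ is flat. The converse follows from \eqref{HJB} and the surjectivity of $\nabla v_i^\lambda$.
\end{proof}

\begin{theorem}\label{thm:red}
Let {\rm(H1)} hold, or let {\rm(H2)} hold with $n=1$. Fix $x$ and a set $\mathcal G\subset\cP^m$ such that $T_\mu\mathcal G\subset\mathcal G$ for all $\mu>0$. If $\kappa D[g](x)\ge0$ for all $g\in\mathcal G$, then $\lambda\mapsto\kappa V^\lambda[g](x)$ is nondecreasing on $[0,\infty)$ for all $g\in\mathcal G$. If $\kappa D[g](x)>0$ for all $g\in\mathcal G$, then it is strictly increasing.
\end{theorem}

\begin{proof}
We omit $x$. Let $g\in\mathcal G$, $\mu>0$, $w=v^\mu[g]$ and $\widetilde g=T_\mu g$. For fixed $w$, equation \eqref{HJB} is affine in the pair formed by the switching family and the speed. It holds at $(g,\mu)$ and at $(\widetilde g,0)$, hence on the segment between them. By Lemma \ref{lem:LQ},
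\begin{equation}\label{segment}
v^{s\mu}[sg+(1-s)\widetilde g]=w,\qquad0\le s\le1.
\end{equation}
Together with Lemma \ref{lem:concave}, this gives
\[
s\kappa V^\mu[g]+(1-s)\kappa V^0[\widetilde g]=\kappa V^{s\mu}[sg+(1-s)\widetilde g]\ge s\kappa V^{s\mu}[g]+(1-s)\kappa V^{s\mu}[\widetilde g].
\]
Hence, for $0<s<1$,
\begin{equation}\label{key}
\kappa\big(V^\mu[g]-V^{s\mu}[g]\big)\ge\frac{1-s}{s}\,\kappa\big(V^{s\mu}[\widetilde g]-V^0[\widetilde g]\big).
\end{equation}
We use \eqref{key} twice. First, letting $s\downarrow0$ yields
\begin{equation}\label{frozen}
\kappa\big(V^\mu[g]-V^0[g]\big)\ge\mu\,\kappa D[T_\mu g]\ge0\qquad\text{for all }g\in\mathcal G,\ \mu>0.
\end{equation}
Second, apply \eqref{frozen} to $\widetilde g\in\mathcal G$ at the speed $s\mu$. It shows that the right side of \eqref{key} is nonnegative for every $s\in(0,1)$, which proves the monotonicity. Under the strict hypothesis, both lower bounds are positive.
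\end{proof}

\begin{remark}
Under (H1), identity \eqref{segment} is a form of the nonlinear resolvent identity (see Crandall and Liggett \cite{CL}). Theorem \ref{thm:red} does not use reversibility, which enters only through the sign of $D$.
\end{remark}

\section{Monotonicity and reversibility}\label{sec:main}

\subsection{Inventory-side switching}

\begin{theorem}\label{thm:inv}
{\rm(i)} Let $Q$ be reversible, $n\ge1$, and let {\rm(H1)} hold. Then $\lambda\mapsto V^\lambda(x)$ is strictly increasing on $[0,\infty)$ for every $x$, unless $(N_i,c_i)$ is independent of $i$, in which case it is constant.

{\rm(ii)} Let $Q$ be non-reversible, $n\ge3$ and $r>0$. Then there are coefficients satisfying {\rm(H1)} and a point $x$ such that $D(x)<0$.
\end{theorem}

\begin{proof}
(i) The flat case is clear. By Lemma \ref{lem:concave} and Theorem \ref{thm:red}, it suffices to show that $D[f](x)>0$ for every non-flat $f$. Let $w=v^0[f]$, and drive all the frozen processes by the same Brownian motion:
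\[
dY^i_t=\big(h-\theta-R^{-1}\nabla w_i(Y^i_t)\big)dt+\sigma dW_t,\qquad Y_0^i=x.
\]
The convexity of $w_i$ and $w_j$ gives
\begin{equation}\label{EVI}
(w_j-w_i)(y)+(w_i-w_j)(y')\ge-\langle\nabla w_i(y)-\nabla w_j(y'),y-y'\rangle.
\end{equation}
This is the estimate behind the evolution variational inequality for gradient flows (see \cite{AGS}). At $(y,y')=(Y^i_t,Y^j_t)$, its right side equals $\frac{d}{dt}\frac12|Y_t^i-Y_t^j|_R^2$. Symmetrize \eqref{slope} using $\nu_{ij}=\nu_{ji}$, and integrate by parts using \eqref{decay}. We obtain
\[
D[f](x)\ge\frac r4\sum_{i,j}\nu_{ij}\,\E\int_0^\infty e^{-rt}|Y^i_t-Y^j_t|_R^2\,dt.
\]
If the right side vanishes, then $Y^i=Y^j$ whenever $\nu_{ij}>0$. Since $Y_t^i$ is a nondegenerate Gaussian vector for $t>0$, this forces $\nabla w_i=\nabla w_j$. By irreducibility $w$ is flat, and hence so is $f$.

(ii) Take $R=\sigma=I$ and $h=\theta$. By Lemma \ref{lem:realize}, we may prescribe $v^0=w$, where each $w_i$ is any positive definite quadratic form. Then $Y^i$ is the sum of a centered process that does not depend on $x$ and the solution of $\dot y^i=-\nabla w_i(y^i)$, $y^i_0=x$. Therefore
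\[
D(x)=D(0)+D_0(x),\qquad D_0(x)=\sum_i\pi_i\int_0^\infty e^{-rt}(Qw)_i(y_t^i)\,dt.
\]
As $D_0$ is a quadratic form, it suffices to make it negative at one point. We may assume $n=3$, by adding $\frac12y_l^2$ to every $w_i$ and taking $x_l=0$ for $l>3$.

For $\xi,\eta\in\R^m$ and $k,\varepsilon>0$, set
\[
w_i(y)=\frac k2y_1^2+ky_2^2+\frac\varepsilon2y_3^2-k\varepsilon y_3(\xi_iy_1+2\eta_iy_2),\qquad x=(\varepsilon^{-1},\varepsilon^{-1},0).
\]
This form is positive definite when $k\varepsilon(\xi_i^2+2\eta_i^2)<1$. Along the $i$-th flow, $U=(\varepsilon y_1,\varepsilon y_2,y_3)$ starts from $(1,1,0)$ and solves
\[
\dot U_1=-kU_1+k\varepsilon^2\xi_iU_3,\quad
\dot U_2=-2kU_2+2k\varepsilon^2\eta_iU_3,\quad
\dot U_3=-\varepsilon U_3+k(\xi_iU_1+2\eta_iU_2),
\]
while $(Qw)_i=-kU_3\big((Q\xi)_iU_1+2(Q\eta)_iU_2\big)$. At $\varepsilon=0$, with $s=e^{-kt}$, the solution is
\[
U=\big(s,\ s^2,\ \xi_i(1-s)+\eta_i(1-s^2)\big).
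\]
The limiting system has eigenvalues $-k,-2k,0$, so the discounted integrals converge as $\varepsilon\to0$. Writing $\zeta=\xi+\eta$, we find
\[
\lim_{\varepsilon\to0}D_0(x)=-\int_0^1s^{r/k}(1-s)\big\langle\zeta+s\eta,\;Q\zeta+(2s-1)Q\eta\big\rangle_\pi ds.
\]
As $k\to\infty$, this tends to
\[
-\tfrac12\langle\zeta,Q\zeta\rangle_\pi+\tfrac16\big(\langle\zeta,Q\eta\rangle_\pi-\langle\eta,Q\zeta\rangle_\pi\big).
\]
Since $Q$ is not reversible, there is a $\zeta$ for which the second term is a nonzero linear function of $\eta$. Choose $\eta$ so that the sum is negative, then $k$ large, and then $\varepsilon$ small.
\end{proof}

\begin{remark}\label{rem:cycle}
Part (i) also fails for some non-reversible chains when $n=1$. Take the directed $m$-cycle with unit rates, $R=1$, $h=\theta$, $x=0$ and $w_i(y)=\frac12\varphi_iy^2-(r+\varphi_i)a_iy$. It\^o's formula gives
\[
\E\int_0^\infty e^{-rt}Y_t^i\,dt=\frac{a_i}r,\qquad
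\E\int_0^\infty e^{-rt}(Y_t^i)^2dt=\frac{2(r+\varphi_i)a_i^2+\sigma^2}{r(r+2\varphi_i)}.
\]
Place the points $(a_i,\varphi_i)$ consecutively and evenly on a circle in $(0,\infty)^2$. By \eqref{slope}, $mD(0)$ is a Riemann sum, which converges to $\oint\frac{a^2\,d\varphi}{2(r+2\varphi)}$ as $m\to\infty$. By Green's theorem, this integral is negative for one of the two orientations.
\end{remark}

\subsection{Production-side switching}

\begin{theorem}\label{thm:prod}
Let $n=1$.

{\rm(i)} Let $Q$ be reversible and let {\rm(H2)} hold. Then $\lambda\mapsto V^\lambda(x)$ is strictly decreasing on $[0,\infty)$ for every $x$, unless $(R_i,h_i-\theta_i)$ is independent of $i$, in which case it is constant.

{\rm(ii)} Let $Q$ be non-reversible. For any $r>0$, any $x$ and any regime-independent $N,c,\sigma$, there are $R_i,h_i,\theta_i$ such that $D(x)>0$.
\end{theorem}

\begin{proof}
We first compute $D$ for an arbitrary $Q$. Let $w=v^0[H]$ and put
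\[
\varphi_i=w_i'',\qquad\omega_i=2N-r\varphi_i,\qquad z_i=rw_i'(x)-f'(x),\qquad\gamma_i=z_i/\omega_i.
\]
By Lemmas \ref{lem:LQ} and \ref{lem:realize}, the pair $(\omega,\gamma)$ ranges over all of $(N,2N)^m\times\R^m$ as $H$ ranges over $\cP^m$. Moreover, $y_t=Y^i_t-x$ solves
\[
dy_t=\frac{z_i-(N-r\varphi_i)y_t}{\varphi_i}\,dt+\sigma dW_t,\qquad y_0=0.
\]
Let $M_k=\E\int_0^\infty e^{-rt}y_t^kdt$. It\^o's formula and \eqref{decay} give
\[
r\varphi_iM_1=\frac{z_i}{r}-(N-r\varphi_i)M_1,\qquad
r\varphi_iM_2=2z_iM_1-2(N-r\varphi_i)M_2+\frac{\sigma^2\varphi_i}r.
\]
With $\Sigma=N^2\sigma^2/r$, it follows that
\[
M_1=\frac{z_i}{rN},\qquad M_2=\frac{2(z_i^2+\Sigma)}{rN\omega_i}-\frac{\sigma^2}{r^2}.
\]
On the other hand,
\[
(w_j-w_i)(x+y)=w_j(x)-w_i(x)+\frac{z_j-z_i}{r}\,y-\frac{\omega_j-\omega_i}{2r}\,y^2.
\]
Insert these formulas in \eqref{slope}. The terms $w_j(x)-w_i(x)$ and the constant $\sigma^2/r^2$ contribute nothing, by \eqref{stat}. Since
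\[
z_i(z_j-z_i)-(\omega_j-\omega_i)z_i^2/\omega_i=\omega_i\omega_j\gamma_i(\gamma_j-\gamma_i),
\]
we arrive at
\begin{equation}\label{Dprod}
D(x)=\frac1{r^2N}\sum_{i,j}\nu_{ij}\Big[\omega_i\omega_j\gamma_i(\gamma_j-\gamma_i)-\Sigma\Big(\frac{\omega_j}{\omega_i}-1\Big)\Big].
\end{equation}

(i) If $\nu$ is symmetric, then \eqref{Dprod} becomes
\[
D(x)=-\frac1{2r^2N}\sum_{i,j}\nu_{ij}\Big[\omega_i\omega_j(\gamma_i-\gamma_j)^2+\Sigma\,\frac{(\omega_i-\omega_j)^2}{\omega_i\omega_j}\Big].
\]
This is negative unless $\omega$ and $\gamma$ are constant, that is, unless $w$ and $H$ are flat. Apply Theorem \ref{thm:red} to the set of non-flat families. For flat $H$, the cost does not depend on $\lambda$.

(ii) Choose $k$ such that the linear form $L(\omega)=\sum_i(\nu_{ik}-\nu_{ki})\omega_i$ is not identically zero. Choose $\omega\in(N,2N)^m$ with $L(\omega)\ne0$, and let $\gamma_i=K+1_{\{i=k\}}$. Then \eqref{Dprod} is affine in $K\in\R$ with slope $\omega_kL(\omega)/(r^2N)\neq0$. Hence it is positive for a suitable $K$.
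\end{proof}

\begin{remark}
The failure in (ii) needs both a switching weight $R$ and a mismatch between $h$ and $\theta$. Indeed, let $Q$ be any irreducible generator. If $R$ is constant, then so is $\omega$, and \eqref{stat} turns \eqref{Dprod} into
\[
D(x)=-\frac{\omega^2}{2r^2N}\sum_{i,j}\nu_{ij}(\gamma_j-\gamma_i)^2\le0.
\]
If $h=\theta$, so that every $H_i$ is even, then $\gamma_i=(x-c)(N/\omega_i-1)$. Using $t-1\ge\log t$ and \eqref{stat}, we get
\[
D(x)=-\frac N{r^2}\Big((x-c)^2+\frac{\sigma^2}r\Big)\sum_{i,j}\nu_{ij}\Big(\frac{\omega_j}{\omega_i}-1\Big)\le0.
\]
Both classes are invariant under $T_\mu$: in the first $\varphi$ is constant, and in the second $v^\mu$ is even about $c$. By Theorem \ref{thm:red}, $V^\lambda(x)$ is nonincreasing in both.
\end{remark}

The restriction to one product in Theorem \ref{thm:prod}(i) cannot be removed.

\begin{example}\label{ex:two}
Let $n=m=2$, $q_{12}=q_{21}=1$, $N=\sigma=I$, $c=0$ and $h=\theta$. For small $\varepsilon>0$, put
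\[
P_1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad P_2=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad
R_i^{-1}=(\varepsilon P_i)^{-2}-r(\varepsilon P_i)^{-1}>0.
\]
At $\lambda=0$, the solution of \eqref{ARE} is $\varphi_i=\varepsilon P_i$. Its derivative in $\lambda$ is $\varepsilon^2Z_i$, where
\[
P_i^{-1}Z_i+Z_iP_i^{-1}-\varepsilon rZ_i=(QP)_i.
\]
As $\varepsilon\to0$,
\[
Z_1\to\frac16\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad Z_2\to-\frac18\begin{pmatrix}11&3\\3&1\end{pmatrix}.
\]
The lower right entry of $Z_1+Z_2$ tends to $1/24$. Thus $D(x)>0$ for small $\varepsilon$ and $x=(0,K)$ with $K$ large, although $Q$ is reversible and (H2) holds.
\end{example}

\section{Mixed switching and convex costs}\label{sec:ext}

\subsection{Classification for one product}

\begin{corollary}\label{cor:class}
Let $n=1$ and let $Q$ be reversible. Let $S\subset\{N,c,R,h,\theta,\sigma\}$ be the set of coefficients that are allowed to depend on the regime.

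{\rm(i)} $V^\lambda(x)$ is nondecreasing in $\lambda$ for all such data and all $x$ if and only if $S\subset\{N,c\}$ or $S\subset\{c,\sigma\}$.

{\rm(ii)} It is nonincreasing for all such data and all $x$ if and only if $S\subset\{R,h,\theta\}$ or $S\subset\{h,\theta,\sigma\}$.
\end{corollary}

\begin{proof}
By \eqref{ARE}--\eqref{chi}, the volatility enters $V^\lambda$ only through the summand $\frac1{2r}\sum_i\pi_i\sigma_i^2\varphi_i$. If $N$ and $R$ are constant, this summand does not depend on $\lambda$. So sufficiency follows from Theorems \ref{thm:inv} and \ref{thm:prod}.

Conversely, the strict monotonicity in those theorems excludes each of $R,h,\theta$ in (i), and each of $N,c$ in (ii). Suppose finally that exactly one of $N,R$ is nonconstant. Then $\varphi$ is nonconstant at $\lambda=0$, and its derivative $(Q\varphi)_i/(r+2\varphi_i/R_i)$ takes both signs as $i$ varies. Making one $\sigma_i$ large gives $D(x)$ either sign. This excludes $\{N,\sigma\}\subset S$ in (i) and $\{R,\sigma\}\subset S$ in (ii).
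\end{proof}

Arbitrarily many reversals in the switching rate are known for the stability of switched linear systems \cite{LMR} and for queues \cite{Shmalo}. In our model the whole curve can be prescribed approximately, even with a reversible chain.

\begin{theorem}\label{thm:mixed}
Let $n=1$, and fix $r>0$ and regime-independent $N,R,h,\sigma$. Let $F$ be continuous on $[0,\infty)$, with $F(0)=0$ and a finite limit at infinity. For every $\varepsilon>0$, there are a finite reversible chain and coefficients $c_i,\theta_i$ such that
\[
|V^\lambda(x)-V^0(x)-F(\lambda)|<\varepsilon\qquad\text{for all }\lambda\ge0,\ x\in\R.
\]
\end{theorem}

\begin{proof}
Here $\varphi$ is a constant independent of $\lambda$. Put $a=r+\varphi/R$ and $d=h-\theta$. Then $N=a\varphi$, and \eqref{psi} gives $\psi=\varphi(a-\lambda Q)^{-1}(d-ac)$.

Let the chain consist of $L$ independent signs $e_1,\dots,e_L\in\{-1,1\}$, where $e_l$ flips at rate $\rho_l/2>0$. It is reversible, the $e_l$ are orthonormal with mean zero, and $Qe_l=-\rho_le_l$. Choose $\theta$ and $c$ so that $d=\sum_ld_le_l$ and $d-ac=\sum_lz_le_l$. Averaging \eqref{chi} yields
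\begin{equation}\label{spectral}
V^\lambda(x)=V^\infty(x)+\frac\varphi r\sum_{l=1}^L\Big[\frac{d_lz_l}{a+\lambda\rho_l}-\frac{\varphi z_l^2}{2R(a+\lambda\rho_l)^2}\Big],
\end{equation}
where $V^\infty(x)$ does not depend on $\lambda$. Given real numbers $B_l$, take $z_l=\delta$ and $d_l=rB_l/(\varphi\delta)$. As $\delta\to0$, the difference $V^\lambda-V^\infty$ converges uniformly to $\sum_lB_l/(a+\lambda\rho_l)$.

It remains to note that $1$ and the functions $1/(a+\lambda\rho)$, $\rho>0$, span a dense subspace of $C[0,\infty]$. By partial fractions, their closed span is an algebra. It separates points, so the Stone--Weierstrass theorem applies.
\end{proof}

\subsection{A numerical illustration}

Take two regimes with $q_{12}=q_{21}=1$, and let $r=R=1$, $N=2$. Let $c$ deviate from its mean by $\pm\hat c$ in regimes $1,2$, and let $h-\theta$ deviate by $\pm\hat d$. The means affect only $V^\infty$. With $z=\hat d-2\hat c$, formula \eqref{spectral} reads
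\[
V^\lambda-V^\infty=\frac{\hat dz}{2(1+\lambda)}-\frac{z^2}{8(1+\lambda)^2}.
\]
Table \ref{tab} shows the two monotone cases and their combination. In the combination, the most expensive market has the intermediate speed $\lambda=3$.

\begin{table}[htbp]
\centering
\caption{Values of $V^\lambda-V^\infty$.}\label{tab}
\begin{tabular}{lcrrrr}
\toprule
Switching coefficient&$(\hat c,\hat d)$&$\lambda=0$&$\lambda=1$&$\lambda=3$&$\lambda=9$\\
\midrule
Inventory target&$(-7,0)$&$-24.500$&$-6.125$&$-1.531$&$-0.245$\\
Demand&$(0,2)$&$1.500$&$0.875$&$0.469$&$0.195$\\
Both&$(-7,2)$&$-16.000$&$0.000$&$2.000$&$1.280$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convex inventory costs}

We return to $n\ge1$ and no longer require $f_i$ in \eqref{lag} to be quadratic.

\medskip
(H3) $R,h,\theta,\sigma$ do not depend on the regime, and each $f_i$ is nonnegative and convex with a Lipschitz gradient.
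\medskip

The proof of Theorem \ref{thm:red} does not carry over, because Lemma \ref{lem:realize} no longer guarantees a convex frozen cost. We use instead a coupling run backward in time. A \emph{coupling generator} is a generator $\widehat Q$ on $\M^2$ that acts as $Q$ on functions of either coordinate alone, and under which the diagonal cannot be left.

\medskip
(H4) There is a coupling generator such that $(\nu\widehat Q)_{kl}\le0$ for all $k\ne l$, where $\nu$ is regarded as a row vector indexed by $\M^2$.

\begin{theorem}\label{thm:convex}
Let $Q$ be reversible and let {\rm(H3)} hold. Then $V^\lambda(x)\ge V^0(x)$ for all $\lambda\ge0$ and $x\in\R^n$. If {\rm(H4)} also holds, then $\lambda\mapsto V^\lambda(x)$ is nondecreasing.
\end{theorem}

\begin{proof}
Fix $0\le\lambda<\mu$ and let $w=v^\mu$.

\emph{Step 1}. The cost is jointly convex in $(x,u)$, so $w_i$ is convex. Let $L$ be a Lipschitz constant for all $\nabla f_i$. Then $w_i-\frac L{2r}|\cdot|^2$ is an infimum of concave functions, hence concave. Thus $\nabla w_i$ exists and is Lipschitz. By dynamic programming (see \cite{FS}), $w$ is a viscosity solution of \eqref{HJB} at speed $\mu$, and so it satisfies \eqref{HJB} almost everywhere. In particular, $\tr(\sigma\sigma^\top\nabla^2w_i)$ agrees almost everywhere with a locally Lipschitz function. Interior elliptic regularity \cite[Theorem 9.19]{GT} gives $w_i\in C^2$.

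Now use the feedback $b_i=h-\theta-R^{-1}\nabla w_i$ in the market of speed $\lambda$, with $\alpha_0\sim\pi$. By convexity, $\langle Rb_i(y),y\rangle\le\langle Rb_i(0),y\rangle$. Hence $\E|X_t|^2\le C(1+t^2)$, and the control is admissible. It\^o's formula and \eqref{HJB} show that its mean cost is $V^\mu(x)-(\mu-\lambda)\mathcal I$, where
\[
\mathcal I=\E\int_0^\infty e^{-rt}(Qw)_{\alpha_t}(X_t)\,dt
=\int_0^\infty e^{-rt}\sum_{i,j}\nu_{ij}\int(w_j-w_i)\,dp_i(t)\,dt,
\]
and $p_i(t)$ is the law of $X_t$ given $\alpha_t=i$. This cost is at least $V^\lambda(x)$. So it suffices to prove $\mathcal I\ge0$ when $\lambda=0$ or (H4) holds.

\emph{Step 2}. Let $(\beta,\beta')$ be a chain independent of $W$, with generator $\lambda\widehat Q$ and initial state $(i,j)$. When $\lambda=0$ it is constant, and no choice of $\widehat Q$ is needed. For fixed $t$, solve on $[0,t]$
\[
dY_s=b_{\beta_{t-s}}(Y_s)ds+\sigma dW_s,\qquad dY'_s=b_{\beta'_{t-s}}(Y'_s)ds+\sigma dW_s,\qquad Y_0=Y_0'=x.
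\]
Let $\Gamma_{ij}(t)$ be the law of $(Y_t,Y'_t)$. By reversibility, the path $(\alpha_{t-s})_{s\le t}$ given $\alpha_t=i$ is a $\lambda Q$-chain started from $i$. Therefore $\Gamma_{ij}(t)$ has marginals $p_i(t)$ and $p_j(t)$. Define
\[
A_{ij}(t)=\frac12\int|y-y'|_R^2\,d\Gamma_{ij}(t),\qquad
G_{ij}(t)=-\int\langle\nabla w_i(y)-\nabla w_j(y'),y-y'\rangle\,d\Gamma_{ij}(t).
\]
Both are $O(1+t^2)$. Let $\overline A$ and $\overline G$ be their integrals against $e^{-rt}dt$. Then $\overline A_{ij}\ge0$ and $\overline A_{ii}=0$. The symmetry of $\nu$ and \eqref{EVI} give $\mathcal I\ge\frac12\sum_{i,j}\nu_{ij}\overline G_{ij}$.

\emph{Step 3}. The pair $(Y_s,Y_s')$ depends on the coupled chain only through its path on $[t-s,t]$. By the Markov property, its law given $(\beta_{t-s},\beta'_{t-s})=(k,l)$ is $\Gamma_{kl}(s)$. Integrating $\frac d{ds}\frac12|Y_s-Y_s'|_R^2$ over $[0,t]$ and taking expectations, we obtain
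\[
A(t)=\int_0^te^{\lambda(t-s)\widehat Q}\,G(s)\,ds.
\]
Hence $\overline G=(r-\lambda\widehat Q)\overline A$, and
\[
\mathcal I\ge\frac12\sum_{k\ne l}\big(r\nu_{kl}-\lambda(\nu\widehat Q)_{kl}\big)\overline A_{kl}.
\]
The right side is nonnegative if $\lambda=0$ or (H4) holds.
\end{proof}

\begin{remark}
Assumption (H4) holds for every birth--death chain whose birth rates $q_{i,i+1}$ are nonincreasing and whose death rates $q_{i,i-1}$ are nondecreasing, with $q_{1,0}=q_{m,m+1}=0$. This includes all two-state chains. To see it, let the pair $(i,i+1)$ move up together at rate $q_{i+1,i+2}$ and down together at rate $q_{i,i-1}$. Let it merge at $i+1$ at rate $q_{i,i+1}-q_{i+1,i+2}$, and at $i$ at rate $q_{i+1,i}-q_{i,i-1}$. Treat $(i+1,i)$ symmetrically. Let equal states move together and all other pairs move independently. Since
\[
\nu_{i,i+1}\,q_{i+1,i+2}=\nu_{i+1,i+2}\,q_{i+1,i},
\]
the joint moves preserve $\nu$, and merging only removes mass from the off-diagonal pairs. Assumption (H4) also holds for symmetric random walks on finite abelian groups, by giving both coordinates the same increments. No order among the costs $f_i$ is required in either case. Couplings of this type are used in the study of entropy decay; see Conforti \cite{Conforti}.
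\end{remark}

\section{Concluding remarks}\label{sec:end}

For one product, constant volatility and a reversible chain, the effect of a faster market depends on where the regime enters. It raises the mean optimal cost when the regime acts only on the inventory cost, and lowers it when the regime acts only on demand and production. The second property, required for all data, is equivalent to reversibility.

Two questions remain open. First, for one or two products we have not identified all the chains for which inventory-side monotonicity holds. Theorem \ref{thm:red} reduces this to the sign of \eqref{slope}; all reversible chains qualify, and long directed cycles do not (Remark \ref{rem:cycle}). Second, we do not know whether (H4) can be dropped from Theorem \ref{thm:convex}, as it can for quadratic costs.

\appendix
\section{Proof of Lemma \ref{lem:LQ}}\label{app}

\begin{proof}
\textbf{Uniqueness}. Let $w\in\cP^m$ solve \eqref{HJB}, and put $b_i^*=-\nabla H_i(\nabla w_i)$. We have
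\[
\ell_i(b)+\langle b,p\rangle+H_i(p)=\tfrac12|b+\nabla H_i(p)|^2_{R_i}.
\]
So, for every control that is square integrable on bounded intervals, It\^o's formula gives
\[
\E\int_0^Te^{-rt}\big[f_{\alpha_t}(X_t)+\ell_{\alpha_t}(b_t)\big]dt+e^{-rT}\E w_{\alpha_T}(X_T)
=w_i(x)+\frac12\E\int_0^Te^{-rt}|b_t-b^*_{\alpha_t}(X_t)|^2_{R_{\alpha_t}}dt.
\]
For the affine feedback $b^*$, the last integral vanishes. Since $w_i$ and $f_i$ are bounded below and $\ell_i\in\cP$, this feedback is admissible. Letting $T\to\infty$ and using \eqref{decay}, we see that $w=v^\lambda$ and that $b^*$ is optimal.

\textbf{Existence}. Comparing coefficients shows that \eqref{HJB} is equivalent to \eqref{ARE}--\eqref{chi}. Let $r_i=r-\lambda q_{ii}$. For $M>0$, the matrix
\[
\Phi_i(M)=R_i^{1/2}\Big[\big(\tfrac14r_i^2I+R_i^{-1/2}MR_i^{-1/2}\big)^{1/2}-\tfrac12r_iI\Big]R_i^{1/2}
\]
solves $\Phi R_i^{-1}\Phi+r_i\Phi=M$. It depends continuously on $M$ and satisfies $0<\Phi_i(M)<M/r_i$. With $K=\max_j\|N_j\|/r$, the map
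\[
(\varphi_i)_{i\in\M}\mapsto\Big(\Phi_i\Big(N_i+\lambda\sum_{j\ne i}q_{ij}\varphi_j\Big)\Big)_{i\in\M}
\]
sends the compact convex set $\{0\le\varphi_i\le KI,\ i\in\M\}$ into itself. Brouwer's theorem gives a solution of \eqref{ARE}, with $0<\varphi_i<KI$.

Now let $\varphi$ be any positive definite solution of \eqref{ARE}. Equation \eqref{chi} is uniquely solvable, since $r-\lambda Q$ is invertible. Each solution of the homogeneous version of \eqref{psi} therefore gives a solution of \eqref{HJB} in $\cP^m$ for the data $c=0$, $h=\theta$. By the first part, it must be zero. Hence \eqref{psi} is uniquely solvable, and $\varphi$ extends to a solution of \eqref{HJB} in $\cP^m$. The first part then also gives the uniqueness of $\varphi$.
\end{proof}

\end{document}
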